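\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Sharp dependence on the time step for a subsolution algorithm
in multidimensional deterministic linear-convex control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the subsolution algorithm of Bet and Fischer, a form of dual dynamic
programming, on the $N$-step Euler scheme of a fixed deterministic
linear-convex control problem in $\R^d$ with bounded actions and initial states.
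We prove that $O(N^{(d+1)/2})$ iterations suffice for any fixed accuracy, and
that this order is attained for every $d\geq2$. The example has a time-dependent
control gain, a nonsmooth terminal cost and a random initial state, and it does
not depend on how ties are broken. With adversarial tie-breaking, the same order
is attained from a fixed initial state.
\end{abstract}

{\small\textbf{MSC2020 subject classifications:} (Primary) 90C39, 49M25,
(Secondary) 49L20, 90C60.}

\section{Introduction}

In this paper, we determine how the worst-case number of iterations of the
algorithm of Bet and Fischer \cite{BF} depends on the time step when the dynamics
are deterministic. The algorithm stores a subsolution that is, at each time, a
maximum of hyperplanes. An iteration follows the induced feedback forward in time
and then adds one hyperplane per step going backward. We run it from the zero
subsolution, with exact Bellman operators, on the $N$-step Euler scheme of a
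fixed problem with linear dynamics in $\R^d$, convex costs, a compact convex
action set and bounded initial states. For $d\geq 2$ and a fixed small accuracy,
the worst-case number of iterations is of order
\[
  N^{(d+1)/2}.
\]
The constants depend on the problem, on $d$ and on the accuracy.

In \cite{BF}, convergence is proved for each $N$, without a rate. In the
deterministic experiments there, which have quadratic costs, twenty iterations
are enough for $200$ as well as for $20000$ time steps, and in up to $480$
dimensions. Our results show that this behaviour does not extend to the
linear-convex class, and they identify the best bound in $N$ that does. First,
the upper bound holds for every $d\geq1$ and every choice of minimizers and
subgradients. Second, for each $d\geq2$ we give one problem, independent of $N$,
that attains it. This problem has a scalar control with a polynomial
time-dependent gain, a quadratic running cost, a terminal cost with a kink, and a
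random initial state. With probability tending to one, for $cN^{(d+1)/2}$
iterations no tie occurs, the subsolution stays exponentially small in $N$ at all
possible initial states, and every simulated trajectory costs at least twice the
optimum. Third, the same order occurs from a fixed initial state if ties are
broken adversarially. We also obtain a lower bound of order $N^{d/2}$, for
$d\geq7$ and a random initial state, for a time-homogeneous double integrator
that belongs to the class of test problems in \cite[Section~6]{BF}.

The algorithm descends from Kelley's cutting plane method \cite{Ke} and is a form
of the dual dynamic programming of Pereira and Pinto \cite{PP}. Iteration bounds
that are polynomial in the number of stages in fixed dimension were obtained by
Lan \cite{La} and by Zhang and Sun \cite{ZS}. The closest upper bound we know is
that of Lecl\`ere \cite[Theorem~3.5]{Le}. It covers stochastic problems and
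general Lipschitz cuts, and it gives $O(N^{d+1})$ iterations in our scaling. Our
proof has the same outline as his: a telescoping identity for the gap is combined
with a bounded potential. We halve the exponent by integrating Moreau envelopes
and by using the change of \emph{slope} caused by a new hyperplane. The passage
to envelopes is a functional version of an argument of Dudley \cite{Du} and of
Bronshteyn and Ivanov \cite{BI} for approximation by polytopes. Bounds that do
not depend on $d$ are given in \cite{BGLM}; they are doubly exponential in the
number of stages.

On the side of lower bounds, Zhang and Sun \cite{ZS} prove a bound of order
$(N/\varepsilon)^{(d-2)/2}$ for convex $N$-stage programs at accuracy
$\varepsilon$. In that class each stage may carry a cost of order one. The bound
does not apply to the Euler schemes of one problem, where a step costs $O(1/N)$
and moves the state by $O(1/N)$. The classical example for Kelley's method
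\cite[Section~3.3.2]{Ne} uses ties to make the method remove many small caps from
a curved set. We borrow the caps, and in Section~\ref{sec:fixed} also the ties.
In that example, however, the number of iterations is bounded once dimension and
accuracy are fixed. The same is true of the number of basis functions in the
approximation bounds of \cite{GMQ}. In our examples with a random initial state,
a \emph{single} hyperplane per time step would give the initial value to within
$0.2\%$. The difficulty lies in the backward pass, which does not find that
hyperplane.

Section~\ref{sec:problem} describes the problems and the examples, and
Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:upper}
contains the upper bound. The lower bounds for random and for fixed initial
states are proved in Sections~\ref{sec:random} and~\ref{sec:fixed}.

\section{The optimization problem}\label{sec:problem}

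Fix $T>0$. We consider the problem of minimizing
\[
  \int_0^T f(t,x(t),u(t))\,dt+F(x(T)),\qquad
  \dot x=A(t)x+B(t)u,\quad u(t)\in\Gamma,
\]
with states in $\R^d$ and initial distribution $\nu$, under the following
assumptions.
\begin{enumerate}
\item[(A1)] The matrix-valued functions $A$ and $B$ are bounded on $[0,T]$.
\item[(A2)] The set $\Gamma\subset\R^{d_2}$ is non-empty, compact and convex.
\item[(A3)] The functions $F$ on $\R^d$ and $f(t,\cdot,\cdot)$ on
  $\R^d\times\R^{d_2}$ are finite, non-negative and convex, and $f$ is bounded
  on bounded sets.
\item[(A4)] The support of $\nu$ is bounded.
\end{enumerate}
For $N\in\mathbb N$, let $h\doteq T/N$ and $t_j\doteq jh$. The Euler scheme has
system function and Bellman operators
\begin{align*}
  \Psi(j,x,\gamma)&\doteq x+h\bigl(A(t_j)x+B(t_j)\gamma\bigr),\\
  \mathcal L_jg(x)&\doteq\min_{\gamma\in\Gamma}
     \bigl\{hf(t_j,x,\gamma)+g(\Psi(j,x,\gamma))\bigr\}.
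\end{align*}
These operators are monotone, and they map finite non-negative convex functions
to functions of the same kind. The value function of the scheme is given by
$V_N\doteq F$ and $V_j\doteq\mathcal L_jV_{j+1}$. All errors will be measured
against $V$, so the discretization error plays no role. The letter $C$ denotes
finite constants that depend only on the continuous-time problem and on $\nu$.

In the next two examples, $T=1$, $\Gamma=[-1,1]$, and the state has components
$y\in\R$ and $z\in\R^q$. The costs are
\begin{equation}\label{eq:costs}
  f=\tfrac12u^2,\qquad F=\max\bigl\{0,\;y+\tfrac12|z|^2\bigr\}.
\end{equation}
Each example comes with an integer $m$. We set $a\doteq1/(16(m+1))$ and let $Z$
be uniformly distributed on the ball $\{|z|\leq a/4\}$.

\begin{example}[Decaying gain]\label{ex:gain}
Let $q\geq1$, $d=q+1$ and $m=6$. The state is $(y,z)$, the dynamics are
\[
  \dot y=(1-t)^3u,\qquad \dot z=0,
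\]
and $\nu$ is the law of $(a-\frac12|Z|^2,Z)$.
\end{example}

\begin{example}[Double integrator]\label{ex:integrator}
Let $q\geq5$, $d=q+2$ and $m=2$. The state is $(y,v,z)$, the dynamics are
\[
  \dot y=v,\qquad\dot v=u,\qquad\dot z=0,
\]
and $\nu$ is the law of $(a-\frac12|Z|^2,0,Z)$.
\end{example}

Both examples satisfy (A1)--(A4), and in both $(m-1)q\geq5$.

\section{The algorithm}\label{sec:algorithm}

We recall Algorithm~1 of \cite{BF} for deterministic dynamics. Set
$w^{(0)}_j\equiv0$ for all $j$. Iteration $n\geq1$ has two parts.

\medskip\noindent\emph{Trajectory simulation.}
Draw $X^n_0$ from $\nu$, independently of the past. For $j=0,\dots,N-1$, choose
\[
  \gamma^n_j\in\argmin_{\gamma\in\Gamma}
  \bigl\{hf(t_j,X^n_j,\gamma)+w^{(n-1)}_{j+1}(\Psi(j,X^n_j,\gamma))\bigr\},
\]
and set $X^n_{j+1}\doteq\Psi(j,X^n_j,\gamma^n_j)$.

\medskip\noindent\emph{Subsolution updating.}
For $j=N,N-1,\dots,0$, let $w^{(n)}_j$ be the maximum of $w^{(n-1)}_j$ and one
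affine function, called a \emph{cut}. The cut supports $F$ at $X^n_N$ if $j=N$,
and it supports $\mathcal L_jw^{(n)}_{j+1}$ at $X^n_j$ if $j<N$.

\medskip
By induction and monotonicity, each $w^{(n)}$ is a subsolution
(cf.\ \cite[Proposition~1]{BF}):
\begin{equation}\label{eq:sub}
  w^{(n)}_N\leq F,\qquad w^{(n)}_j\leq\mathcal L_jw^{(n)}_{j+1}\quad(j<N).
\end{equation}
Hence $0\leq w^{(n-1)}\leq w^{(n)}\leq V$. By the choice of the cuts, equality
holds in \eqref{eq:sub} at the points $X^n_N$ and $X^n_j$, respectively.

Let $J_n$ be the total cost of the $n$-th trajectory. The a posteriori gap
\[
  \Delta_n\doteq J_n-w^{(n-1)}_0(X^n_0)
\]
is the sum of two non-negative errors: the error $J_n-V_0(X^n_0)$ of the
feedback, and the error $V_0(X^n_0)-w^{(n-1)}_0(X^n_0)$ of the subsolution.

\section{Upper bound for deterministic systems}\label{sec:upper}

For a finite convex function $g$ on $\R^d$, we write $D^-g(x)$ for its
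subdifferential at $x$, and
\[
  \hat g(\xi)\doteq\min_{x\in\R^d}\bigl\{g(x)+\tfrac12|x-\xi|^2\bigr\}
\]
for its Moreau envelope. Raising $g$ at one point raises $\hat g$ on a ball. If
the slope at that point changes too, then $\hat g$ rises on a whole tube.

\begin{lemma}\label{lem:tube}
Let $g_0\leq g_1$ be finite convex functions on $\R^d$. Let $x\in\R^d$,
$p_0\in D^-g_0(x)$, $p_1\in D^-g_1(x)$ and $e\doteq g_1(x)-g_0(x)$. Let $U$ be a
ball centered at the origin of radius at least
$|x|+\max\{|p_0|,|p_1|\}+\sqrt e$. Then, for some $c_d>0$ depending only on $d$,
\[
  \int_U(\hat g_1-\hat g_0)\geq
  c_d\bigl(e^{(d+2)/2}+|p_1-p_0|\,e^{(d+1)/2}\bigr).
\]
\end{lemma}

\begin{proof}
For $\lambda\in[\frac12,1]$, set $p_\lambda\doteq(1-\lambda)p_0+\lambda p_1$.
Averaging the two supporting hyperplanes gives
$g_1\geq g_0(x)+\lambda e+p_\lambda\cdot(\,\cdot-x)$. At the point
$\xi=x+p_\lambda+v$ we therefore have
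\begin{align*}
  \hat g_1(\xi)&\geq g_0(x)+\lambda e+p_\lambda\cdot(\xi-x)-\tfrac12|p_\lambda|^2\\
  &=g_0(x)+\tfrac12|\xi-x|^2+\lambda e-\tfrac12|v|^2
  \;\geq\;\hat g_0(\xi)+\tfrac12e-\tfrac12|v|^2 .
\end{align*}
Thus $\hat g_1-\hat g_0\geq e/4$ within distance $\sqrt{e/2}$ of a segment of
length $|p_1-p_0|/2$. This tube lies in $U$, and for $e>0$ its volume is at least
a constant times $e^{d/2}+|p_1-p_0|e^{(d-1)/2}$. Outside the tube,
$\hat g_1\geq\hat g_0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \emph{(A1)--(A4)}. There is a constant $C$ such that, for all $N,K\geq1$,
all initial states in $\supp(\nu)$ and all choices of minimizers and cuts,
\begin{equation}\label{eq:upper}
  \frac1K\sum_{n=1}^K\Delta_n\leq C\Bigl(\frac{N^{(d+1)/2}}{K}\Bigr)^{2/(d+3)}.
\end{equation}
In particular, for $0<\varepsilon\leq1$, one of the first
$C\varepsilon^{-(d+3)/2}N^{(d+1)/2}$ iterations has $\Delta_n\leq\varepsilon$.
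\end{theorem}

\begin{proof}
By Gronwall's inequality, all trajectories starting in $\supp(\nu)$ stay in a
ball $\{|x|\leq R\}$, and all $V_j$ are bounded by some $M$ on $\{|x|\leq R+1\}$,
with $R$ and $M$ independent of $N$. Since $0\leq w^{(n)}_j\leq V_j$, every
subgradient of $w^{(n)}_j$ at a point of $\{|x|\leq R\}$ has norm at most $M$.
Let $U$ be the centered ball of radius $R+M+\sqrt M$, and let $\Phi^n_j$ be the
integral over $U$ of the Moreau envelope of $w^{(n)}_j$. Then
$0\leq\Phi^{n-1}_j\leq\Phi^n_j\leq C$.

Define the non-negative numbers
\begin{align*}
  e^n_j&\doteq w^{(n)}_j(X^n_j)-w^{(n-1)}_j(X^n_j),\\
  r^n_j&\doteq hf(t_j,X^n_j,\gamma^n_j)+w^{(n)}_{j+1}(X^n_{j+1})
          -\mathcal L_jw^{(n)}_{j+1}(X^n_j).
\end{align*}
Equality holds in \eqref{eq:sub} along the trajectory, so the sum of the $r^n_j$
telescopes, and
\begin{equation}\label{eq:telescope}
  \Delta_n=e^n_0+\sum_{j=0}^{N-1}r^n_j .
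\end{equation}

We bound $r^n_j$ in two ways. First, $\gamma^n_j$ attains the minimum in
$\mathcal L_jw^{(n-1)}_{j+1}(X^n_j)$, and this value is at most
$\mathcal L_jw^{(n)}_{j+1}(X^n_j)$. Hence $r^n_j\leq e^n_{j+1}$.

Second, by the sum and chain rules for subdifferentials of finite convex
functions, there is $p_0\in D^-w^{(n-1)}_{j+1}(X^n_{j+1})$ such that $\gamma^n_j$
minimizes $f(t_j,X^n_j,\gamma)+p_0\cdot B(t_j)\gamma$ over $\Gamma$. Take any
$p_1\in D^-w^{(n)}_{j+1}(X^n_{j+1})$. For every $\gamma\in\Gamma$,
\begin{multline*}
  hf(t_j,X^n_j,\gamma)+w^{(n)}_{j+1}(\Psi(j,X^n_j,\gamma))\\
  \geq hf(t_j,X^n_j,\gamma^n_j)+w^{(n)}_{j+1}(X^n_{j+1})
     +h(p_1-p_0)\cdot B(t_j)(\gamma-\gamma^n_j).
\end{multline*}
Hence $r^n_j\leq Ch|p_1-p_0|$. The two bounds and Lemma~\ref{lem:tube} yield
\[
  (r^n_j)^{(d+3)/2}\leq Ch\,|p_1-p_0|\,(e^n_{j+1})^{(d+1)/2}
  \leq Ch\,(\Phi^n_{j+1}-\Phi^{n-1}_{j+1}).
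\]
The sum of the right-hand side over $n\leq K$ and $j<N$ is at most $C$. By
H\"older's inequality,
\[
  \sum_{n\leq K}\sum_{j<N}r^n_j\leq C(KN)^{(d+1)/(d+3)}.
\]
Lemma~\ref{lem:tube} also gives $\sum_n(e^n_0)^{(d+2)/2}\leq C$, so that
\[
  \sum_{n\leq K}e^n_0\leq CK^{d/(d+2)}\leq CK^{(d+1)/(d+3)}.
\]
Inserting these two estimates in \eqref{eq:telescope} proves \eqref{eq:upper}.
\end{proof}

\begin{rem}[Error of the subsolution]
If the choices are made measurably, then the right-hand side of \eqref{eq:upper}
also bounds $\Mean\int(V_0-w^{(K)}_0)\,d\nu$. Indeed, for $n\leq K$ we have
$w^{(K)}\geq w^{(n-1)}$, and $X^n_0$ is independent of $w^{(n-1)}$. So this
expectation is at most $\Mean\Delta_n$.
\end{rem}

\section{Lower bound for random initial states}\label{sec:random}

We treat Examples~\ref{ex:gain} and~\ref{ex:integrator} together. The following
picture may guide the reader. The value function vanishes only where the terminal
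cost can be avoided without any control. The stored subsolution vanishes on a
larger polyhedron, and the simulated trajectories slide along its boundary. Each
new terminal cut removes a tiny cap from the polyhedron. During the backward pass
this cut hides the old kink from the Bellman operator, so the cut of smaller
slope that is needed is not produced. The cap reaches depth $h$ and width
$\sqrt h$, up to constants. About $h^{-1}$ layers of $h^{-q/2}$ caps must then be
removed.

For the proof, we first reduce the algorithm to an exact recursion. We then
compare this recursion with a random deposition process.

\subsection{An exact recursion}

We count time backward. In Example~\ref{ex:gain}, time $j$ has \emph{level}
$i=N-j$, and we set $I\doteq N$ and $Y\doteq y$. In Example~\ref{ex:integrator},
time $j<N$ has level $i=N-1-j$, and we set $I\doteq N-1$ and
$Y\doteq y+(1-t_j)v$. In that example the last step leaves $(Y,z)$ unchanged, and
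we give time $N$ level $0$ as well. In both cases we call
\[
  \eta\doteq Y+\tfrac12|z|^2
\]
the \emph{height} of the state. The initial height is $a$, and
$F=\max\{0,\eta\}$. Define
\[
  \tau_i\doteq h(ih)^m\leq h,\qquad s_i\doteq\tau_1+\dots+\tau_i ,
\]
with $\tau_0=s_0=0$. Then
\begin{equation}\label{eq:s}
  \frac{i\tau_i}{m+1}\leq s_i\leq i\tau_i=(ih)^{m+1},\qquad
  \lim_{N\to\infty}s_I=16a.
\end{equation}

A control $\gamma$ applied between levels $i$ and $i-1$ changes the height by
$h(ih)^{m/2}\gamma$ and costs $h\gamma^2/2$. Let $g$ be a convex function of
$(Y,z)$ whose slopes in $Y$ lie in $[0,1]$. Written in the coordinates
$(\eta,z)$, its image under the Bellman operator is
\begin{equation}\label{eq:prox}
  \mathcal M_ig(\eta,z)\doteq\min_{\eta'\in\R}
   \Bigl\{g(\eta',z)+\frac{(\eta-\eta')^2}{2\tau_i}\Bigr\}.
\end{equation}
Indeed, the unique minimizer satisfies $0\leq\eta-\eta'\leq\tau_i$, which
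corresponds to a control in $[-1,1]$. An affine minorant of a function of $(Y,z)$
is again a function of $(Y,z)$. We can therefore work in these variables, and
gradients will refer to them. Note that $\eta-\frac12|z-\zeta|^2$ is affine in
$(Y,z)$ for every $\zeta\in\R^q$.

Let $z_1,\dots,z_K$ be the $z$-components of the first $K$ initial states. They
are almost surely distinct. Set $D_{ln}\doteq\frac12|z_l-z_n|^2$. Recursively in
$n$, define
\begin{equation}\label{eq:eta}
  \eta^n_i\doteq\min\Bigl\{a,\ \min_{l<n}\,(k^l_i+D_{ln})\Bigr\},
  \qquad 0\leq i\leq I,
\end{equation}
then $p^n_0\doteq1$ and $k^n_0\doteq0$, and for $1\leq i\leq I$,
\begin{equation}\label{eq:rec}
  p^n_i\doteq\min\Bigl\{p^n_{i-1},\ \frac{\eta^n_i-k^n_{i-1}}{\tau_i}\Bigr\},
  \qquad k^n_i\doteq k^n_{i-1}+\tfrac12\tau_ip^n_i .
\end{equation}
An empty minimum is $+\infty$. We call $(n,i)$ a \emph{contact} if
$p^n_i<p^n_{i-1}$. It is a \emph{contact with $l$} if moreover $l<n$ and
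$\eta^n_i=k^l_i+D_{ln}$.

\begin{lemma}\label{lem:rec}
For $n\leq K$ and $1\leq i\leq I$, the following hold.
\begin{enumerate}[(i)]
\item $0\leq\eta^n_i-\eta^n_{i-1}<\tau_ip^n_i$. In particular,
  $0<p^n_i\leq p^n_{i-1}\leq1$ and $s_ip^n_i\leq2k^n_i\leq s_i$.
\item $\eta^n_i-k^n_i\geq\frac12\tau_ip^n_i$, with equality at a contact.
\item If $(n,i)$ is a contact with $l$, and $b\geq k^l_i$, then
\[
  \frac{2(b-k^n_i)}{p^n_i}\leq\Bigl(1+\frac mi\Bigr)\frac{2(b-k^l_i)}{p^l_i}
    +\tau_i-|z_l-z_n|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) is immediate from \eqref{eq:rec}. We prove (i) by induction on $n$. For
$l<n$, the linear interpolation of $s_i\mapsto k^l_i$ is concave with slopes in
$(0,\frac12]$. By \eqref{eq:eta}, the numbers
$\pi_i\doteq(\eta^n_i-\eta^n_{i-1})/\tau_i$ therefore lie in $[0,\frac12]$ and
are non-increasing in $i$. Suppose that $k^n_{i-1}<\eta^n_{i-1}$ and
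$\pi_i<p^n_{i-1}$, as is the case for $i=1$. Then both terms of the minimum in
\eqref{eq:rec} exceed $\pi_i$. So $p^n_i>\pi_i$, and $k^n_i<\eta^n_i$ by (ii).
Since $\pi_{i+1}\leq\pi_i$, the same conditions hold at the next level. This
proves (i).

At a contact with $l$, we have $\eta^n_{i-1}\leq k^l_{i-1}+D_{ln}$, and hence
\[
  \tau_ip^n_i=(\eta^n_i-\eta^n_{i-1})+(\eta^n_{i-1}-k^n_{i-1})
  \geq\tfrac12\tau_ip^l_i+\tfrac12\tau_{i-1}p^n_i .
\]
As $\tau_{i-1}/\tau_i\geq1-m/i$, this gives $p^l_i\leq(1+m/i)p^n_i$. By the
equality in (ii),
\[
  \frac{2(b-k^n_i)}{p^n_i}=\frac{2(b-k^l_i)}{p^n_i}-\frac{2D_{ln}}{p^n_i}+\tau_i .
\]
Together with $p^n_i\leq1$, these two facts prove (iii).
\end{proof}

The recursion describes the algorithm for as long as each new initial state lies
in the zero set of the stored subsolution.

\begin{lemma}\label{lem:exact}
Suppose that $\eta^n_I=a$ for all $n\leq K$. Then all minimizers and cuts in the
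first $K$ iterations are unique. At level $i$, the $n$-th trajectory has height
$\eta^n_i$, and the $n$-th cut is
\[
  \ell^n_i\doteq p^n_i\bigl(\eta-k^n_i-\tfrac12|z-z_n|^2\bigr).
\]
\end{lemma}

\begin{proof}
Assume the claim for the iterations before $n$. The $n$-th trajectory starts at
height $a=\eta^n_I$. Suppose that it has height $\eta^n_i$ at level $i$. On the
line $z=z_n$, the stored subsolution at level $i-1$ vanishes exactly for
\[
  \eta\leq\varphi\doteq\min_{l<n}\,(k^l_{i-1}+D_{ln}).
\]
If $\eta^n_i\leq\varphi$, the height does not change. In this case
$\eta^n_i=a=\eta^n_{i-1}$, because $k^l_i>k^l_{i-1}$ for all $l<n$. If
$\eta^n_i>\varphi$, let $l$ attain the minimum defining $\varphi$. Then
$\eta^n_i-\varphi\leq k^l_i-k^l_{i-1}\leq\tau_ip^l_{i-1}$, while the
subdifferential in $\eta$ at $\varphi$ contains $[0,p^l_{i-1}]$. So the minimizer
in \eqref{eq:prox} is $\varphi=\eta^n_{i-1}$. In Example~\ref{ex:integrator}, the
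very last control is zero. This identifies the trajectory.

We turn to the cuts. Since $\eta^n_0>0$, the function $F$ is differentiable at
the terminal state, with tangent $\ell^n_0$. At that state $\ell^n_0$ is positive
and the old subsolution vanishes. Hence, in Example~\ref{ex:integrator},
$\ell^n_0$ is also the unique cut at time $N-1$.

Suppose that the cut at level $i-1$ is $\ell^n_{i-1}$, and let $g$ be the updated
subsolution at that level. Set
\[
  \eta'\doteq\eta^n_i-\tau_ip^n_i=\max\{k^n_{i-1},\ \eta^n_i-\tau_ip^n_{i-1}\}.
\]
This is the minimizer in \eqref{eq:prox} at $(\eta^n_i,z_n)$ for the function
$\max\{0,\ell^n_{i-1}\}$. By Lemma~\ref{lem:rec}(i),
$\eta'<\eta^n_{i-1}\leq\varphi$. Thus all old cuts are negative at $(\eta',z_n)$,
and $g=\max\{0,\ell^n_{i-1}\}$ in a neighborhood of this point. By convexity,
$\eta'$ is also the minimizer for $g$. Either $\eta'=k^n_{i-1}$ or
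$p^n_i=p^n_{i-1}$, so
\[
  \mathcal M_ig(\eta^n_i,z_n)=p^n_i(\eta'-k^n_{i-1})+\tfrac12\tau_i(p^n_i)^2
   =p^n_i(\eta^n_i-k^n_i).
\]
It remains to identify the gradient of the cut. For all $(\eta,z)$,
\begin{align*}
  \mathcal M_ig(\eta,z)&\leq g(\eta-\tau_ip^n_i,z)+\tfrac12\tau_i(p^n_i)^2,\\
  \mathcal M_ig(\eta,z_n)&\leq g(\eta',z_n)+(\eta-\eta')^2/(2\tau_i),
\end{align*}
and both are equalities at $(\eta^n_i,z_n)$. By the first inequality, a
subgradient of $\mathcal M_ig$ at this point is a subgradient of $g$ at
$(\eta',z_n)$, hence a multiple of the gradient of $\ell^n_{i-1}$. By the second,
its $Y$-component is $p^n_i$. The cut is therefore $\ell^n_i$.
\end{proof}

\subsection{Comparison with a deposition process}

For $\delta>0$, define recursively
\[
  H_n(\delta)\doteq\max\Bigl\{0,\ \max_{l<n}
     \bigl(H_l(\delta)+\delta-|z_l-z_n|^2\bigr)\Bigr\}.
\]
This is a ballistic deposition process with parabolic particles of thickness
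$\delta$. We bound its height by the usual exponential moment argument.

\begin{lemma}\label{lem:deposit}
For every $\delta>0$, with probability at least $1-1/N$,
\[
  \max_{n\leq K}H_n(\delta)\leq\delta\bigl(CK\delta^{q/2}+\log(KN)\bigr).
\]
\end{lemma}

\begin{proof}
Set $E_n\doteq\Mean\exp(H_n(\delta)/\delta)$. The point $z_n$ has a bounded
density and is independent of $(z_l,H_l(\delta))$ for $l<n$. Bounding the maximum
by a sum and integrating over $z_n$, we get $E_n\leq1+\kappa\sum_{l<n}E_l$ with
$\kappa=C\delta^{q/2}$. Hence $E_n\leq(1+\kappa)^{n-1}\leq\exp(\kappa K)$. Now
apply Markov's inequality and a union bound over $n$.
\end{proof}

Let $I_0$ be the largest level with $s_{I_0}\leq a$. As $N\to\infty$, we have
$s_{I_0}\to a$, and $I_0/N$ has a limit in $(0,1)$.

\begin{proposition}\label{prop:main}
There is $c>0$ such that, for $K\doteq\lfloor cN^{1+q/2}\rfloor$, the following
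holds with probability tending to one as $N\to\infty$: for all $n\leq K$,
\[
  p^n_{I_0}\geq\tfrac34,\qquad 0<a-k^n_I\leq e^{-aN},\qquad\eta^n_I=a .
\]
\end{proposition}

\begin{proof}
We take $c\leq1$ small and then $N$ large. The constants $C$ below do not depend
on $c$.

\emph{Step 1: the good event.}
Set $I_\rho\doteq\lfloor2^{-\rho}I_0\rfloor$, and let $\rho_*=O(\log N)$ be the
first index with $I_{\rho_*}\leq\log^2N$. For $0\leq\rho<\rho_*$, set
\[
  L_\rho\doteq(\rho+2)^2,\qquad\sigma_\rho\doteq L_\rho s_{I_\rho},\qquad
  \delta_\rho\doteq\frac{5m\sigma_\rho}{I_\rho},\qquad
  \varepsilon_\rho\doteq\frac1{\sigma_\rho}\max_{n\leq K}H_n(\delta_\rho).
\]
Further, set $\delta_*\doteq7m/I_0+7h\leq Ch$ and $\beta\doteq(h\log^2N)^{m+1}$.
We claim that, with probability tending to one,
\begin{equation}\label{eq:good}
  \min_{l<n\leq K}D_{ln}\geq\beta,\qquad
  \sum_{\rho<\rho_*}\varepsilon_\rho\leq\frac16,\qquad
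  \max_{n\leq K}H_n(\delta_*)\leq a.
\end{equation}
The first condition fails with probability at most
\[
  CK^2\beta^{q/2}\leq CN^{2-(m-1)q/2}(\log N)^{(m+1)q},
\]
which tends to zero because $(m-1)q\geq5$. Outside an event of probability at
most $(\rho_*+1)/N$, the bound of Lemma~\ref{lem:deposit} holds for $\delta_*$
and for all the $\delta_\rho$. Then $\max_nH_n(\delta_*)\leq Cc+Ch\log N$. By
\eqref{eq:s}, $\delta_\rho\leq5mL_\rho h(I_\rho h)^m$, and so
\[
  \varepsilon_\rho\leq Cc\,L_\rho^{q/2}(I_\rho h)^{mq/2-1}+\frac{C\log N}{I_\rho}
  \leq Cc\,(\rho+2)^q\,2^{-\rho}+\frac{C\log N}{I_\rho}.
\]
Since $\sum_{\rho<\rho_*}1/I_\rho\leq2/\log^2N$, the sum of the
$\varepsilon_\rho$ is at most $Cc+C/\log N$. This proves the claim. From now on
we assume \eqref{eq:good}.

\emph{Step 2: the slopes stay large up to level $I_0$.}
Set $\lambda_\rho\doteq\max_{n\leq K}1/p^n_{I_\rho}-1$. For $1\leq i\leq
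I_{\rho_*}$, we have $\eta^n_i\geq\beta\geq s_i\geq k^n_{i-1}+\tau_i$. There is
no contact at these levels, so $\lambda_{\rho_*}=0$. We will show that, if
$\rho<\rho_*$ and $\lambda_{\rho+1}\leq\frac13$, then
\begin{equation}\label{eq:scale}
  \lambda_\rho\leq\frac{L_\rho}{L_\rho-1}\,(\lambda_{\rho+1}+\varepsilon_\rho).
\end{equation}
Since $\prod_{\rho\geq0}L_\rho/(L_\rho-1)=2$, downward induction and
\eqref{eq:good} then give $\lambda_\rho\leq\frac13$ for all $\rho$. In
particular, $p^n_{I_0}\geq\frac34$.

To prove \eqref{eq:scale}, write $\sigma=\sigma_\rho$ and define
\[
  \Theta^n_i\doteq s_i+\frac{\sigma-2k^n_i}{p^n_i},
  \qquad I_{\rho+1}\leq i\leq I_\rho .
\]
We show by induction on $n$, and for fixed $n$ by induction on $i$, that
\begin{equation}\label{eq:theta}
  \Theta^n_i\leq\sigma(1+\lambda_{\rho+1})+H_n(\delta_\rho).
\end{equation}
Note that the right-hand side is at most $2\sigma$. The inequality holds at
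$i=I_{\rho+1}$, because $\Theta^n_i\leq\sigma/p^n_i$ by Lemma~\ref{lem:rec}(i).
Let $i>I_{\rho+1}$. If $(n,i)$ is not a contact, then
$\Theta^n_i=\Theta^n_{i-1}$. If it is a contact, then
$\eta^n_i=k^n_{i-1}+\tau_ip^n_i<s_i\leq a$, so it is a contact with some $l<n$.
We have $i>I_\rho/2$, and $\tau_i\leq\tau_{I_\rho}\leq m\sigma/I_\rho$ by
\eqref{eq:s}. Lemma~\ref{lem:rec}(iii) with $b=\sigma/2$ gives
\[
  \Theta^n_i\leq\Theta^l_i+\frac mi\,2\sigma+\tau_i-|z_l-z_n|^2
  \leq\Theta^l_i+\delta_\rho-|z_l-z_n|^2 .
\]
By the definition of $H_n$, this proves \eqref{eq:theta}. At $i=I_\rho$, the
bound $2k^n_i\leq s_i=\sigma/L_\rho$ yields
\[
  \Theta^n_i\geq\sigma+\sigma\Bigl(1-\frac1{L_\rho}\Bigr)\Bigl(\frac1{p^n_i}-1\Bigr).
\]
Comparison with \eqref{eq:theta} gives \eqref{eq:scale}.

\emph{Step 3: the cuts fade before level $I$.}
Set $G^n_i\doteq a-k^n_i$. By Lemma~\ref{lem:rec}(ii),
$G^n_i\geq\frac12\tau_ip^n_i=G^n_{i-1}-G^n_i$. Hence $a2^{-N}\leq G^n_i\leq a$,
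and $-6\leq8h\log G^n_i\leq0$ for large $N$. Define
\[
  \Xi^n_i\doteq s_i+\frac{2G^n_i}{p^n_i}+8h\log G^n_i,\qquad I_0\leq i\leq I .
\]
We show by the same double induction that
\begin{equation}\label{eq:xi}
  \Xi^n_i\leq3a+H_n(\delta_*).
\end{equation}
The right-hand side is at most $4a<1$. At $i=I_0$, Lemma~\ref{lem:rec}(i) and
Step~2 give $\Xi^n_i\leq2a/p^n_i\leq3a$. Let $i>I_0$. If $(n,i)$ is not a
contact, then $\Xi^n_i\leq\Xi^n_{i-1}$. At a contact we have
$G^n_i=(a-\eta^n_i)+\frac12\tau_ip^n_i$, and there are two cases.

If $a-\eta^n_i<\frac12\tau_ip^n_i$, then $G^n_i<\tau_ip^n_i$, and therefore
$G^n_{i-1}>\frac32G^n_i$. Since $\tau_i\leq h$ and $8\log\frac32>3$,
\[
  \Xi^n_i\leq s_{i-1}+3\tau_i+8h\log G^n_{i-1}-8h\log\tfrac32\leq\Xi^n_{i-1}.
\]

If $a-\eta^n_i\geq\frac12\tau_ip^n_i$, then $\eta^n_i<a$. So $(n,i)$ is a contact
with some $l<n$, and $G^n_i\leq2(a-\eta^n_i)\leq2G^l_i$. By the induction
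hypothesis $\Xi^l_i\leq1$, which implies $2G^l_i/p^l_i\leq7$.
Lemma~\ref{lem:rec}(iii) with $b=a$ gives
\[
  \Xi^n_i\leq\Xi^l_i+\frac{7m}{I_0}+h+8h\log2-|z_l-z_n|^2
  \leq\Xi^l_i+\delta_*-|z_l-z_n|^2 .
\]
This proves \eqref{eq:xi}.

For large $N$ we have $s_I\geq12a$. Then \eqref{eq:xi} gives
$8h\log G^n_I\leq4a-s_I\leq-8a$, that is, $G^n_I\leq e^{-aN}$. Finally,
$e^{-aN}<\beta\leq D_{ln}$ for large $N$. Hence $k^l_I+D_{ln}>a$ for all $l<n$,
and $\eta^n_I=a$.
\end{proof}

Combining the proposition with Lemma~\ref{lem:exact} gives our main result.

\begin{theorem}\label{thm:random}
Consider Example~\ref{ex:gain} with $d\geq2$ and $\alpha\doteq(d+1)/2$, or
Example~\ref{ex:integrator} with $d\geq7$ and $\alpha\doteq d/2$. On
$\supp(\nu)$, the function $V_0$ equals a constant $V^*$ that tends to $a/32$ as
$N\to\infty$. There is $c>0$ such that, with probability tending to one as
$N\to\infty$, all iterations $n\leq cN^{\alpha}$ have unique minimizers and cuts,
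and satisfy
\[
  \sup_{x\in\supp(\nu)}w^{(n)}_0(x)\leq e^{-aN},\qquad J_n\geq2V^* .
\]
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, lowering the height by a total amount $b$
costs at least $b^2/(2s_I)$. For $0\leq b\leq s_I$, this cost is attained by the
admissible decrements $b\tau_i/s_I$. Minimizing over $b$ shows that
\begin{equation}\label{eq:value}
  V_0=\frac{\eta^2}{2s_I}\quad\text{at heights }0\leq\eta\leq s_I .
\end{equation}
Thus $V^*=a^2/(2s_I)$ for large $N$, and $V^*\to a/32$.

In both examples $\alpha=1+q/2$. On the event of Proposition~\ref{prop:main},
Lemma~\ref{lem:exact} applies. Every point of $\supp(\nu)$ has height $a$, so
each cut $\ell^n_I$ is at most $a-k^n_I\leq e^{-aN}$ there.

The first trajectory uses no control, so $J_1=a$. Let $n\geq2$ and
$1\leq i\leq I_0$. For all $l<n$ we have $k^l_i+D_{ln}\leq a/2+a^2/8<a$. Hence
$\eta^n_i=k^l_i+D_{ln}$ for some $l$, and
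\[
  \eta^n_i-\eta^n_{i-1}\geq\tfrac12\tau_ip^l_i\geq\tfrac38\tau_i .
\]
These steps alone cost at least $9s_{I_0}/128$, which tends to $9a/128$. Since
$2V^*\to8a/128$, the claim follows.
\end{proof}

\begin{rem}[One hyperplane would do]
Let $p\doteq a/s_I$. The functions $pY-\frac12s_ip^2$ are mapped to one another
by the operators $\mathcal M_i$, and $pY\leq F$. So
$\max\{0,pY-\frac12s_ip^2\}$ is a subsolution. At level $I$ and on $\supp(\nu)$
it equals $V^*(1-|z|^2/a)\geq(1-a/16)V^*$. Its relative error is below $0.2\%$ in
both examples, for all large $N$ and all admissible $d$.
\end{rem}

\begin{rem}[Parallelization]
In the spirit of \cite[Remark~3]{BF}, suppose that each round performs $M$
independent forward and backward passes from the same subsolution, and then takes
the maximum of the results. Number the passes consecutively. The only change is
that $l$ in \eqref{eq:eta} runs over the passes of earlier rounds, and the proofs
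above remain valid. The conclusions of Theorem~\ref{thm:random} therefore hold
for $\lfloor cN^\alpha/M\rfloor$ rounds.
\end{rem}

\section{Lower bound for a fixed initial state}\label{sec:fixed}

The random initial state can be replaced by a first phase in which the control is
free of charge.

\begin{example}[Free first phase]\label{ex:fixed}
Let $d=q+1\geq2$, $T=2$, $a=1/112$ and $A=0$. Let $\Gamma$ be the closed unit
ball of $\R^d$, and let $F$ be as in \eqref{eq:costs}. With $e_1$ the unit vector
in the $y$-direction, set
\[
  (B(t),f(t,x,u))\doteq
  \begin{cases}
    \bigl(\tfrac a2\Id,\ 0\bigr)&\text{if }t<1,\\[2pt]
    \bigl((2-t)^3e_1e_1^{\top},\ \tfrac12|u|^2\bigr)&\text{if }t\geq1.
  \end{cases}
\]
The initial state is $x_0\doteq(a,0)$. Assumptions (A1)--(A4) hold.
\end{example}

\begin{theorem}\label{thm:fixed}
Consider Example~\ref{ex:fixed}. There is $c>0$ such that, for all large even
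$N$, we have $V_0(x_0)\geq a/256$, and the minimizers in the first phase can be
chosen in such a way that
\[
  w^{(n)}_0(x_0)=0\quad\text{and}\quad J_n\geq2V_0(x_0)
  \qquad\text{for all }n\leq cN^{(d+1)/2}.
\]
\end{theorem}

\begin{proof}
Write $N=2N'$. From time $N'$ on, optimal controls are multiples of $e_1$, and
the Bellman operators are those of Example~\ref{ex:gain} with $N'$ steps. We use
the notation of Section~\ref{sec:random} for that problem. The states reachable
at time $N'$ form the ball of radius $a/2$ around $x_0$, and their heights lie in
$[a/2,2a]$. By \eqref{eq:value},
\[
  \frac{a^2}{8s_I}\leq V_0(x_0)\leq V^* ,
\]
and the left-hand side tends to $a/128$.

Fix points $z_1,\dots,z_K$ for which the conclusion of
Proposition~\ref{prop:main} holds, with $K$ of order $N^{(d+1)/2}$. Set
$x^n\doteq(a-\frac12|z_n|^2,z_n)$. Since $|x^n-x_0|\leq a/2$, the constant control
$(2/a)(x^n-x_0)$ is admissible, and it reaches $x^n$ at time $N'$. We claim that
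iteration $n\leq K$ may choose this control.

Suppose that the earlier iterations have chosen theirs. The computations at times
$j\geq N'$ depend on the first phase only through the state at time $N'$, so they
are described by Lemma~\ref{lem:exact}. Since $\eta^n_I=a$, we have
$w^{(n-1)}_{N'}(x^n)=0$. There are no running costs in the first phase, so
\eqref{eq:sub} shows that $w^{(n-1)}$ vanishes along the whole path from $x_0$ to
$x^n$. As $w^{(n-1)}\geq0$, the constant control is a minimizer at every step.
This proves the claim, and it also shows that $w^{(n-1)}_0(x_0)=0$ for $n\leq K$.
Finally, $J_n\geq2V^*\geq2V_0(x_0)$ by the proof of Theorem~\ref{thm:random}.
\end{proof}

\bigskip
To conclude, Theorems~\ref{thm:upper}--\ref{thm:fixed} show that, at a fixed
small accuracy and for $d\geq2$, the order $N^{(d+1)/2}$ is exact under
(A1)--(A4). We do not claim that the dependence on the accuracy in
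Theorem~\ref{thm:upper} is optimal, and our examples do not cover $d=1$. For
time-homogeneous problems with $d\geq7$, the results place the worst-case exponent
between $d/2$ and $(d+1)/2$. For a fixed initial state, they do not decide
whether a good rule for breaking ties can lower the exponent.

\end{document}
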